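# A Short Proof of the Quadratic Complexity of Laminar Covering with Concave Laminar-Sum Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a laminar family $\mathcal F$ on an $n$-element set $V$, with demands $d:\mathcal F\to\mathbb R_+$. We seek a cheapest $x\in\mathbb R_+^V$ with $x(X)\ge d(X)$ for every $X\in\mathcal F$, where the cost is a sum of monotone concave functions on the parts into which $\mathcal F$ divides $V$. Sakashita, Makino and Fujishige proved that $\mathrm O(n^2q)$ time suffices, where $q$ is the time for one evaluation of the cost, and that this is optimal for deterministic algorithms in the oracle model. We give short, self-contained proofs of both statements. For the upper bound, we observe that a minimal member of $\mathcal F$ can be deleted and absorbed into setup costs. One induction then replaces the structure theorem and the dynamic program. For the lower bound, we use a chain on which the cost telescopes. Continuity of the cost is not assumed. The proofs also show that the deterministic worst-case number of oracle calls is $n^2/2+\mathrm O(n)$.

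## 1 Introduction

Fix a set $V$ of $n$ elements and a *laminar* family $\mathcal F$ of nonempty subsets of $V$, so that any two members are disjoint or nested. For demands $d:\mathcal F\to\mathbb R_+$ we study the problem

$$
\begin{array}{lll}
\text{Minimize} & F(x) & \\
\text{subject to} & x(X)\ge d(X) & (X\in\mathcal F),\\
& x\in\mathbb R_+^V, &
\end{array}\tag{1}
$$

where $x(X)=\sum_{v\in X}x(v)$. Throughout, the cost is a *laminar sum*

$$
F(x)=\sum_{X\in\mathcal F}f_{\Delta X}(x[\Delta X]).\tag{2}
$$

Here $\Delta X$ consists of the elements of $X$ that lie in no smaller member of $\mathcal F$, the vector $x[\Delta X]$ is the restriction of $x$ to $\Delta X$, and each $f_{\Delta X}:\mathbb R_+^{\Delta X}\to\mathbb R_+$ is monotone and concave. These functions may be discontinuous. The cost is given by a formula or by a value oracle, and one evaluation is charged $q\ge1$ units of time.

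The main theorem of Sakashita, Makino and Fujishige [7, Theorems 6 and 8–10] has two parts. First, Problem (1) with cost (2) is solvable in $\mathrm O(n^2q)$ time. Second, a deterministic oracle algorithm needs $\Omega(n^2q)$ time, even when $F$ is separable and each summand has its own oracle. We reprove both parts in the same generality, as Theorems 3 and 5. The further results of [7], on fixed-cost linear functions and on unrestricted concave functions, are not treated here.

The only earlier proof that we know for arbitrary laminar families is that of [7]. It removes redundant demands, makes the top constraint of each subproblem tight, and writes solutions as convex combinations, separately for minimal and non-minimal sets. An induction then relates optimal solutions to partitions of a tree into paths, and a dynamic program finds the best partition.

Our proof rests on a different observation. The demand of a minimal set can be paid for immediately at the lowest available price, while the choice of the supplying element is postponed. An element that is chosen later pays the price difference as a setup cost. Setup costs preserve concavity, so what remains is the same kind of problem with one constraint fewer. Table 1 compares the two proofs.

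Table 1: The two proofs for laminar-sum costs

| | Proof in [7] | Present proof |
|---|---|---|
| Structure needed | three lemmas and a path-partition theorem | merging two coordinates |
| Algorithm | table indexed by a set and an ancestor | deletion of one set, then recursion |
| Optimality in the hard instance | path-partition theorem | a telescoping sum |
| Oracle calls shown necessary | $\frac n2(\frac n2+1)$, for even $n$ | $\binom n2$ |

Several of the ideas have a history. When $\mathcal F$ is a chain and $F$ is separable, (1) is a concave-cost version of the lot-sizing problem of Wagner and Whitin [8]. Quadratic algorithms for that case appear in Aggarwal and Park [1] and, in primal-dual form, in Magnanti and Stratila [6]. Lemma 1 is the standard extreme-point argument of that subject (see, e.g., Zangwill [9]). Subtracting a minimum cost, recursing, and repairing the solution is the pattern of the local-ratio method, which goes back to Bar-Yehuda and Even [3]; see [5] for approximation with nonlinear costs. Our recursion is also akin to the leaf-to-root algorithm of Bárány, Edmonds and Wolsey [2] for packing subtrees. In the lower bound, we keep from [7] the idea of breaking many ties by a perturbation that no query detects, applied with both signs. The same principle underlies the cut dimension of Graur et al. [4]. We change the instance and the perturbation, so that the optimal solutions no longer have to be classified. No result from these papers is used in our proofs.

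Section 2 fixes the terminology, and Section 3 proves the two bounds. Section 4 records some by-products, including the path-partition theorem of [7].

## 2 Definitions and Preliminaries

A function $H$ is *monotone* if $x\le y$ implies $H(x)\le H(y)$, and *separable* if it is a sum of functions of single coordinates. We call $f:\mathbb R_+\to\mathbb R_+$ *admissible* if it is monotone and concave and $f(0)=0$. The unit vector of $v\in V$ is written $\chi_v$. Arithmetic operations and comparisons of reals take unit time. We use the standard bound $|\mathcal F|\le 2n-1$.

By subtracting constants, we assume that every $f_{\Delta X}$ vanishes at $\mathbf 0$. This amounts to replacing $F$ by $F-F(\mathbf 0)$.

Two distinct elements are *twins* if they belong to exactly the same members of $\mathcal F$. A vector in $\mathbb R_+^V$ is *sparse* if its support contains no pair of twins. The sets $\Delta X$ are pairwise disjoint, and any two elements of one $\Delta X$ are twins. In particular, any two elements of a minimal member of $\mathcal F$ are twins.

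## 3 The Laminar-Sum Case

### 3.1 Sparse Solutions

**Lemma 1** *Let $H:\mathbb R_+^V\to\mathbb R$ be concave. For every feasible $z$ there is a sparse feasible $\bar z$ with $H(\bar z)\le H(z)$.*

**Proof.** Suppose that twins $u,v$ lie in the support of $z$. Placing the whole amount $z(u)+z(v)$ on $u$, or on $v$, gives two feasible vectors of smaller support. Since $z$ lies on the segment between them, one of them has value at most $H(z)$. Repeat until the vector is sparse. □

Define admissible functions $f_v$ and a separable cost $G$ by

$$
f_v(t)=F(t\chi_v),\qquad G(x)=\sum_{v\in V}f_v(x(v)).\tag{3}
$$

A sparse vector has at most one positive component in each $\Delta X$, so $F=G$ on sparse vectors. It therefore suffices to find a sparse $x$ that minimizes $G$ over all feasible vectors. Indeed, for any feasible $z$, Lemma 1 with $H=F$ then gives

$$
F(x)=G(x)\le G(\bar z)=F(\bar z)\le F(z).\tag{4}
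$$

### 3.2 A Recursive Algorithm

**Algorithm** PEEL$(\mathcal F,d,f)$

**Input:** A laminar family $\mathcal F$, demands $d:\mathcal F\to\mathbb R_+$, and admissible functions $f_v$ $(v\in V)$.

**Output:** A sparse minimizer of $G(x)=\sum_v f_v(x(v))$ over the feasible vectors.

**Step 0.** If $\mathcal F=\emptyset$, return $\mathbf 0$.

**Step 1.** (Pay) Take $Y\in\mathcal F$ of least cardinality, and put $\delta:=d(Y)$. Let $u\in Y$ attain $c:=\min_{v\in Y}f_v(\delta)$.

**Step 2.** (Recurse) Put $\mathcal F':=\mathcal F\setminus\{Y\}$ and

$$
\begin{aligned}
d'(X)&:=\max\{d(X)-\delta,\,0\} &&(X\in\mathcal F',\ X\supseteq Y),\\
f'_v(t)&:=f_v(t+\delta)-c &&(v\in Y,\ t>0).
\end{aligned}
$$

All other values of $d'$ and $f'$ are those of $d$ and $f$; in particular, $f'_v(0)=0$. Compute $x':=\text{PEEL}(\mathcal F',d',f')$.

**Step 3.** (Supply) Let $w$ be an element of $Y$ with $x'(w)>0$, or let $w:=u$ if there is none. Return $x:=x'+\delta\chi_w$. □

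**Lemma 2** *Algorithm* PEEL *returns a sparse feasible vector that minimizes $G$ over all feasible vectors.*

**Proof.** We use induction on $|\mathcal F|$, the case $\mathcal F=\emptyset$ being clear.

For $v\in Y$, the function $t\mapsto f_v(t+\delta)-c$ is monotone and concave on $\mathbb R_+$, and it is nonnegative by the choice of $c$. Lowering its value at the endpoint $0$ to zero preserves these properties, so $f'_v$ is admissible. By induction, $x'$ is sparse and optimal for the new instance, whose cost we denote by $G'$.

The elements of $Y$ are still twins for $\mathcal F'$. Hence $x'$, and with it $x$, vanishes on $Y\setminus\{w\}$. A pair of twins for $\mathcal F$ that is not contained in $Y$ lies outside $Y$, where $x=x'$, and is also a pair of twins for $\mathcal F'$. Thus $x$ is sparse.

Now let $v\in Y$, and let $z\in\mathbb R_+^V$ vanish on $Y\setminus\{v\}$. We have:

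(a) $z+\delta\chi_v$ is feasible for $(\mathcal F,d)$ if and only if $z$ is feasible for $(\mathcal F',d')$.

(b) $G(z+\delta\chi_v)\ge G'(z)+c$, with equality if $z(v)>0$ or $v=u$.

Statement (a) holds because $\delta\chi_v$ meets the demand of $Y$, and every other member either contains $Y$ or is disjoint from it. In (b), the terms of all elements other than $v$ agree. What remains is $f_v(z(v)+\delta)\ge f'_v(z(v))+c$. This is an equality if $z(v)>0$, and it reads $f_v(\delta)\ge f_u(\delta)$ if $z(v)=0$.

Taking $z=x'$ and $v=w$ shows that $x$ is feasible and that $G(x)=G'(x')+c$. By Lemma 1, it remains to compare $x$ with sparse feasible vectors. Such a vector meets the demand of $Y$ with a single element, so it has the form $z+\delta\chi_v$ with $z$ and $v$ as above. By (a), (b) and the optimality of $x'$,

$$
G(z+\delta\chi_v)\ \ge\ G'(z)+c\ \ge\ G'(x')+c\ =\ G(x).\qquad\square
$$

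**Theorem 3** *Problem* (1) *with a monotone concave laminar-sum cost* (2) *can be solved in $\mathrm O(n^2q)$ time, using $F$ only through its values.*

**Proof.** Run PEEL on the functions (3). The output is optimal by Lemma 2 and (4).

At every level of the recursion, the current functions have the form

$$
f_v(t)=F((t+a_v)\chi_v)-b_v\qquad(t>0).
$$

Initially $a_v=b_v=0$, and Step 2 adds $\delta$ to $a_v$ and $c$ to $b_v$ for each $v\in Y$. We store only these two numbers for each function.

The incidence matrix of $\mathcal F$ and the sizes of its members are computed once, in $\mathrm O(n^2)$ time. A member of $\mathcal F'$ contains $Y$ exactly when it contains $u$. Each of the at most $2n-1$ deletions therefore takes $\mathrm O(n)$ operations and at most $|Y|\le n$ evaluations of $F$. □

### 3.3 A Matching Lower Bound in the Oracle Model

Let $n\ge2$ and $V=\{1,\dots,n\}$. Let $\mathcal F$ consist of the sets $X_i=\{1,\dots,i\}$, with $d(X_i)=i$ for $i=1,\dots,n$. Put $g(t)=t/(1+t)$ and

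$$
F(x)=\sum_{i=1}^n f_i(x(i)),\qquad f_i(t)=g(i-1+t)-g(i-1).
$$

For a feasible $x$, write $s_i=x(X_i)$ and $s_0=0$. Since $s_{i-1}\ge i-1$ and $g$ is concave, $f_i(x(i))\ge g(s_i)-g(s_{i-1})$. Summing over $i$ gives

$$
F(x)\ge g(s_n)\ge g(n).\tag{5}
$$

The all-ones vector $\mathbf 1$ is feasible and costs $g(n)$. For $1\le i<j\le n$, obtain $x^{ij}$ from $\mathbf 1$ by moving the units at $i+1,\dots,j$ to position $i$. This vector is also feasible, and

$$
F(x^{ij})=g(i-1)+\bigl(g(j)-g(i-1)\bigr)+\bigl(g(n)-g(j)\bigr)=g(n).
$$

We now perturb these $\binom n2$ values independently. The function $\varphi(t)=(\max\{1-t^2,0\})^3$ is twice continuously differentiable, equals $1$ at $0$, and vanishes for $|t|\ge1$. For a real vector $\theta=(\theta_{ij})_{i<j}$, let

$$
H_\theta(x)=\sum_{i<j}\theta_{ij}\,\varphi\bigl(x(i)-(j-i+1)\bigr).
$$

At an integer vector, the $(i,j)$ term is $\theta_{ij}$ if $x(i)=j-i+1$, and zero otherwise. Since $j-i+1\ge2$, we get

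$$
H_\theta(\mathbf 1)=0,\qquad H_\theta(x^{ij})=\theta_{ij}.\tag{6}
$$

The functions $F\pm H_\theta$ are separable. Their $i$th summands differ from $f_i$ only on $[1,n+1]$. On this interval the first derivative of $f_i$ is positive and the second is negative, and both are bounded away from zero. Hence the summands of $F\pm H_\theta$ are admissible whenever $\theta$ is sufficiently small.

**Lemma 4** *A deterministic oracle algorithm that solves* (1) *for all separable monotone concave costs makes at least $\binom n2$ calls on the instance above.*

**Proof.** Suppose that it makes fewer calls and returns $y$. For each queried point $x$, the condition $H_\theta(x)=0$ is one homogeneous linear equation in $\theta$. There are fewer equations than unknowns, so they have a solution $\theta\ne\mathbf 0$. After scaling, and changing the sign if necessary, $F\pm H_\theta$ have admissible summands and some $\theta_{ij}$ is negative.

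The algorithm receives the same answers for $F\pm H_\theta$ as for $F$, so $y$ is optimal for both perturbed costs. By (6),

$$
\begin{aligned}
F(y)+H_\theta(y)&\le F(x^{ij})+H_\theta(x^{ij})<g(n),\\
F(y)-H_\theta(y)&\le F(\mathbf 1)-H_\theta(\mathbf 1)=g(n).
\end{aligned}
$$

Adding these gives $F(y)<g(n)$, contrary to (5). □

Here $\Delta X_i=\{i\}$, so all the costs used are laminar sums. Oracles for the individual summands do not help, because the value of the $i$th summand at $t$ is the value of the whole cost at $t\chi_i$. Combining Lemma 4 with Theorem 3 completes the proof of the main theorem.

**Theorem 5** *If a monotone concave laminar-sum cost* (2) *is given by an oracle, the deterministic worst-case time complexity of Problem* (1) *is $\Theta(n^2q)$. The lower bound holds already for separable costs, even with an oracle for each summand.* □

## 4 Concluding Remarks

We have obtained the upper bound by deleting one constraint at a time, and the lower bound from one telescoping inequality. Three further facts follow with little effort.

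*Integer solutions.* Theorems 3 and 5 remain true if $x$ must be integral. Once the demands are rounded up, every $\delta$ in PEEL is an integer, and so the output is integral. The proof of Lemma 4 compares $y$ only with integer vectors.

*The number of oracle calls.* The algorithm makes at most $1+\sum_{Y\in\mathcal F}|Y|$ calls, including one for $F(\mathbf 0)$. For $|Y|\ge2$, let $Z$ be a maximal member properly contained in $Y$, or a one-element subset of $Y$ if there is no such member. There are at least $|Y|-1$ pairs with one element in $Z$ and one in $Y\setminus Z$, and $Y$ is the smallest member containing any such pair. Hence $\sum_Y(|Y|-1)\le\binom n2$. With Lemma 4, the optimal deterministic worst-case number of calls for costs (2) lies between $\binom n2$ and $\binom n2+2n$.

*Path partitions.* Let $\Delta d(Y)$ be $d(Y)$ minus the demands of the maximal members properly contained in $Y$, and assume, as in [7], that $\Delta d>0$. Write $\delta_Y$ and $w_Y$ for the values of $\delta$ and $w$ in the call that deletes $Y$. Since $d(Y)=\sum_{Z\in\mathcal F,\,Z\subseteq Y}\Delta d(Z)$, induction gives $\delta_Y=\Delta d(Y)$. The output is therefore

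$$
x=\sum_{Y\in\mathcal F}\Delta d(Y)\,\chi_{w_Y}.
$$

If $w_X\in Y\subsetneq X$, then $X$ is deleted after $Y$. Thus $x'(w_X)>0$ in the call for $Y$, which forces $w_Y=w_X$. The members assigned to an element $v$ therefore form an initial segment of the increasing chain of members containing $v$. The nonempty segments partition the inclusion forest of $\mathcal F$ into paths, which is the structure theorem [7, Theorem 5].
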